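# Shadows of noise-free PARAFAC arrays: an exact criterion for two factors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An array with an exact PARAFAC decomposition casts a *shadow* if the set of fits better than some given level has a component that is cut off from the true solution. All real two-factor arrays that cast a shadow in a two-factor fit are determined. For non-collinear loadings, a shadow exists if and only if the triple cosine of the factors is negative and the ratio of their sizes exceeds an explicit threshold. The best fit in the shadow is unique and degenerate, and its residual is less than one-eighth of the total sum of squares. The criterion separates Paatero's example of a passable swamp from his example of an impassable one. Large two-factor arrays with very unequal factors are constructed on which alternating least squares, started from uniform (0,1) random numbers, diverges with probability arbitrarily close to one. For a fixed number of factors with isotropic random loadings in high dimension, each pair that contains the weakest factor and satisfies the criterion gives the full array a shadow of its own, with probability tending to one.

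KEY WORDS: alternating least squares; degeneracy; Kruskal polynomial; local minima; shadows; swamps

## 1. INTRODUCTION

Suppose that a real three-way array has an exact decomposition into $R$ factors,

$$\underline X^0=\sum_{r=1}^R\lambda_r[\mathbf a_r,\mathbf b_r,\mathbf c_r],\qquad \lambda_1\ge\dots\ge\lambda_R>0 \tag{1}$$

with loading vectors of unit length. The decomposition is usually sought by minimizing

$$Q(\underline X)=\|\underline X-\underline X^0\|^2 \tag{2}$$

over arrays $\underline X$ with $R$ factors. There is no noise here, and the number of factors is correct. Nevertheless, Paatero [1] found a $2\times2\times2$ example in which two different algorithms ran into degeneracy and stayed there. He said that the starting point lay in a shadow. For a slightly different array the same algorithms were only delayed.

This work asks which arrays cast a shadow, and whether this can be read from their factors. Sections 2–4 give the complete answer for two factors, and Section 5 applies it to Paatero's two arrays. Section 6 examines the remedy that he proposed, repeated random starts. Section 7 gives a sufficient condition for more than two factors.

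### 1.1. Notation

The array $[\mathbf a,\mathbf b,\mathbf c]$ has elements $a_ib_jc_k$, and $[\mathbf A,\mathbf B,\mathbf C]$ is the sum of such terms over corresponding columns. Norms and inner products are Euclidean. Multiplication in mode $n$ is denoted by $\times_n$. For a vector $\mathbf w$, the matrix $\underline X\times_3\mathbf w$ is called the slice along $\mathbf w$. The elements of a $2\times2\times2$ array are named as in [1],

$$\underline X=\left(\begin{array}{cc|cc}a&b&e&f\\c&d&g&h\end{array}\right) \tag{3}$$

and its Kruskal polynomial, or hyperdeterminant, is

$$\begin{aligned}D={}&a^2h^2+b^2g^2+c^2f^2+d^2e^2+4(adfg+bceh)\\&-2(acfh+bdeg+abgh+cdef+adeh+bcfg)\end{aligned} \tag{4}$$

### 1.2. Terminology

Let $S_R$ be the closure of the set of arrays of rank at most $R$. A member of $S_R$ is *degenerate* if its rank exceeds $R$. A *level set* is a set $\{\underline X\in S_R:Q(\underline X)\le Q_0\}$. It is compact and semialgebraic, so it has finitely many connected components.

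A *shadow* is a component of a level set that does not contain $\underline X^0$. A *bottom* is a minimizer of $Q$ within a shadow. A *false minimum* is a local minimizer of $Q$ on $S_R$ other than $\underline X^0$. Every bottom is a false minimum, and every strict false minimum is a bottom.

A shadow has a compact neighborhood in $S_R$ that excludes $\underline X^0$ and on whose boundary $Q>Q_0$. Hence a shadow traps an open set of starting points for any method that descends along a continuous path. Alternating least squares (ALS) is such a method, since each update moves $\underline X$ along a segment in $S_R$ on which $Q$ does not increase.

### 1.3. Previous work on degeneracy and swamps

The following classification of $2\times2\times2$ arrays is used. It goes back to Kruskal and Ten Berge [2] and is given in full by de Silva and Lim [3, Section 7]. In this format $S_2=\{D\ge0\}$. If $D=0$, then either some mode has rank at most one, or the array is degenerate and equals

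$$[\mathbf a',\mathbf b,\mathbf c]+[\mathbf a,\mathbf b',\mathbf c]+[\mathbf a,\mathbf b,\mathbf c'] \tag{5}$$

where the two vectors in each mode are linearly independent.

The geometric theory of two-factor degeneracy [3–6] mainly concerns *global* minima when $\underline X^0$ has higher rank than the model. For an array of the correct rank the global minimum is trivial, and the difficulty lies elsewhere. Swamps, or stretches of very slow progress, were linked with degeneracy by Mitchell and Burdick [7], and their dynamics in model problems were studied by Mohlenkamp [8]. Gong *et al.* [9] analyzed one-factor fits to two-factor arrays. In the literature on neural networks, similar components of level sets are called spurious valleys [10].

The closest earlier result is that of Stegeman and Comon [11]. They showed that subtracting a non-zero stationary one-factor fit from a generic $2\times2\times2$ array leaves a degenerate array. This is an instance of the duality of critical points described by Draisma *et al.* [12], and it supplies the first-order part of Section 3. It does not tell which of these degenerate arrays are traps. To my knowledge, no necessary and sufficient condition for a shadow has been given before.

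## 2. THE CRITERION FOR TWO FACTORS

Let $R=2$, with arbitrary array dimensions. Put

$$\alpha=\mathbf a_1\cdot\mathbf a_2,\quad\beta=\mathbf b_1\cdot\mathbf b_2,\quad\gamma=\mathbf c_1\cdot\mathbf c_2,\quad L=\ln(\lambda_1/\lambda_2)$$

The product $\alpha\beta\gamma$ is the *triple cosine*. Let $k_1\ge k_2\ge k_3$ be the absolute values of the three cosines. When $0<k_3\le k_1<1$, define

$$G(t)=t+\operatorname{arcosh}\frac{\cosh t}{k_3}+\operatorname{arcosh}\frac{k_1\cosh t}{k_3}+\operatorname{arcosh}\frac{k_2\cosh t}{k_3} \tag{6}$$

The function $\operatorname{arcosh}(\kappa\cosh t)$ equals $|t|$ for $\kappa=1$. For $\kappa>1$ it exceeds $|t|$ and has the strictly increasing derivative $\kappa\sinh t/(\kappa^2\sinh^2t+\kappa^2-1)^{1/2}$. Thus $G$ is strictly convex and attains a positive minimum $L^*$ at a single point $t^*$.

**Result 1.** *Let $k_1<1$. The array $\underline X^0$ casts a shadow if and only if*

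$$\alpha\beta\gamma<0\qquad\text{and}\qquad L>L^* \tag{7}$$

*In that case there is exactly one false minimum, which is the bottom of every shadow. It is degenerate, and it satisfies $Q<\|\underline X^0\|^2/8$. The constant $1/8$ cannot be lowered.*

The proof occupies Sections 3 and 4. If $k_1=1$ there is no shadow, as is seen in Section 3.1.

### 2.1. Discussion of the criterion

Two factors of equal size never cast a shadow. Nor do two factors with non-negative true loadings, even when the fit is unconstrained. On the other hand, every non-collinear pair with a negative triple cosine casts a shadow once its sizes are sufficiently unequal. The loadings may be arbitrarily close to orthogonal.

If $k_1=k_2=k_3=k$, then $t^*=0$ and the second condition in (7) becomes

$$k>\frac{2\lambda_1\lambda_2}{\lambda_1^2+\lambda_2^2}$$

## 3. CONNECTIONS WITH THE ONE-FACTOR MODEL

### 3.1. Compression

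For any $R$, let $\mathbf P_n$ be the orthogonal projector onto the span of the true loadings in mode $n$. Multiply $\underline X$ in each mode by $\mathbf P_n+t(\mathbf I-\mathbf P_n)$, and let $t$ decrease from 1 to 0. The array stays in $S_R$, and $Q$ decreases strictly unless $\underline X$ already lies in the product of the three spans.

This retracts each level set onto its part in that product. The compressed problem therefore has corresponding shadows and the same bottoms, and it contains all false minima.

If $R=2$ and $k_1=1$, the compressed space lies entirely in $S_2$, and its level sets are balls. Otherwise we may take $\underline X^0$ to be a $2\times2\times2$ array with $D>0$.

### 3.2. Location of the false minima

Let $\underline X$ be a false minimum. It cannot be an interior point of $S_2$, so $D(\underline X)=0$.

If $\underline X$ has rank at most one, adding any multiple of any rank-one array keeps it in $S_2$. The residual is then orthogonal to all rank-one arrays, which is impossible.

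Suppose next that $\underline X$ is the outer product of a non-singular matrix $\mathbf N$ and a vector, say in the third mode. Whenever $\mathbf b^{\mathsf T}\mathbf N^{-1}\mathbf a\ne0$, the matrix $\mathbf N-\mathbf a\mathbf b^{\mathsf T}/(\mathbf b^{\mathsf T}\mathbf N^{-1}\mathbf a)$ has rank one. Thus $\underline X+t[\mathbf a,\mathbf b,\mathbf c]$ has rank at most two for all $t$ and $\mathbf c$. These directions span the whole space, so this case is also impossible.

Hence $\underline X$ has the degenerate form (5). In suitable orthonormal bases,

$$\underline X=\left(\begin{array}{cc|cc}s&p_2&p_3&0\\p_1&0&0&0\end{array}\right),\qquad \underline X^0=\left(\begin{array}{cc|cc}s&p_2&p_3&0\\p_1&0&0&-\sigma\end{array}\right) \tag{8}$$

with $p_1,p_2,p_3,\sigma>0$. The first expression follows by orthonormalizing the pairs in (5). The second is the first-order condition for a minimum on $\{D\ge0\}$, because the only non-zero derivative of $D$ at $\underline X$ is $\partial D/\partial h=4p_1p_2p_3$.

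### 3.3. The second-order condition

Put $\mathbf z=(f,g,d)^{\mathsf T}$ and

$$\mathbf M=\begin{pmatrix}0&p_3&p_2\\p_3&0&p_1\\p_2&p_1&0\end{pmatrix}$$

This matrix has zero trace and positive determinant, so it has one positive and two negative eigenvalues.

Solving $D=0$ near $\underline X$ gives $h=\frac12\mathbf z^{\mathsf T}\mathbf M^{-1}\mathbf z$, up to terms of third order. The set $S_2$ lies on the side of larger $h$, and $Q$ increases with $h$. On the surface, to second order,

$$Q=\sigma^2+(a-s)^2+(c-p_1)^2+(b-p_2)^2+(e-p_3)^2+\mathbf z^{\mathsf T}(\mathbf I+\sigma\mathbf M^{-1})\mathbf z$$

A local minimum therefore requires both negative eigenvalues of $\mathbf M$ to be at most $-\sigma$. If both are less than $-\sigma$, there is a strict local minimum.

Now consider $F=\langle\underline X^0,[\mathbf u,\mathbf v,\mathbf w]\rangle$ as a function of three unit vectors. Its stationary points give the stationary one-factor fits. Let $\boldsymbol\varphi$ contain the angles of $\mathbf u,\mathbf v,\mathbf w$ from the second basis vectors in (8). Then

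$$F=-\sigma+\tfrac12\boldsymbol\varphi^{\mathsf T}(\sigma\mathbf I+\mathbf M)\boldsymbol\varphi+O(\|\boldsymbol\varphi\|^3)$$

and the Hessian of $\ln F^2$ is $-2(\mathbf I+\mathbf M/\sigma)$. This yields the following rule.

*Every false minimum equals $\underline X^0-F[\mathbf u,\mathbf v,\mathbf w]$ at a stationary point of $\ln F^2$ whose Hessian has two non-negative eigenvalues. Conversely, a stationary point with two positive eigenvalues gives a strict false minimum.*

For the converse, take $\mathbf u,\mathbf v,\mathbf w$ as second basis vectors, with signs such that $F<0$. Stationarity gives $\underline X^0$ the form in (8), with real $p_i$. Two eigenvalues of $\mathbf M$ are below $-\sigma$, so $\det\mathbf M=2p_1p_2p_3>0$. Reversing two of the three vectors, if necessary, makes all $p_i$ positive.

### 3.4. The fit at a false minimum

By interlacing, the middle eigenvalue of $\mathbf M$ is at least $-p_i$ for each $i$. Thus $\sigma\le p_i$. Moreover,

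$$D(\underline X^0)=s^2\sigma^2-4p_1p_2p_3\sigma>0$$

so $s^2>4\sigma^2$. It follows that $\|\underline X^0\|^2>8\sigma^2=8Q$.

With $p_1=p_2=p_3=1$, every choice with $0<\sigma<1$ and $s^2>4/\sigma$ gives a strict false minimum. Letting $\sigma\to1$ and $s\to2$ shows that the constant is sharp.

## 4. ANALYSIS OF THE STATIONARY POINTS

For a $2\times2\times2$ array $[\mathbf A,\mathbf B,\mathbf C]$ with two factors, put $\Delta=\det\mathbf A\det\mathbf B\det\mathbf C$. Let $\tau_r$ be the inner product of its $r$th term with $[\mathbf u,\mathbf v,\mathbf w]$. The product of the determinants of its slices along $\mathbf u$, $\mathbf v$ and $\mathbf w$ is

$$P=\Delta^2\tau_1\tau_2 \tag{9}$$

For $\underline X^0$ in (8) this product is $-p_1p_2p_3\sigma^3$. Only stationary points with $\tau_1\tau_2<0$ need therefore be examined.

### 4.1. Hyperbolic coordinates

Number the modes so that $|\alpha|\ge|\beta|\ge|\gamma|$. Write

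$$\frac{\mathbf a_2\cdot\mathbf u}{\mathbf a_1\cdot\mathbf u}=\epsilon_1e^{\xi_1},\qquad\frac{\mathbf b_2\cdot\mathbf v}{\mathbf b_1\cdot\mathbf v}=\epsilon_2e^{\xi_2},\qquad\frac{\mathbf c_2\cdot\mathbf w}{\mathbf c_1\cdot\mathbf w}=\epsilon_3e^{\xi_3}$$

where the signs $\epsilon_i$ have product $-1$. Put $(m_1,m_2,m_3)=(\epsilon_1\alpha,\epsilon_2\beta,\epsilon_3\gamma)$ and $2\theta=\xi_1+\xi_2+\xi_3-L$.

The condition $\|\mathbf u\|=1$ reads

$$2|(\mathbf a_1\cdot\mathbf u)(\mathbf a_2\cdot\mathbf u)|(\cosh\xi_1-m_1)=1-\alpha^2$$

and similarly in the other modes. Since $F^2=4|\tau_1\tau_2|\sinh^2\theta$,

$$\ln F^2=\text{const}+\ln\sinh^2\theta-\sum_{i=1}^3\ln(\cosh\xi_i-m_i) \tag{10}$$

The stationarity equations are $\cosh\xi_i-m_i=\sinh\xi_i\tanh\theta$. With $\theta_i=\xi_i-\theta$ we obtain

$$\cosh\theta_i=m_i\cosh\theta,\qquad L=\theta+\theta_1+\theta_2+\theta_3 \tag{11}$$

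All $m_i$ must be positive. Hence $m_i=k_i$ and $\alpha\beta\gamma<0$, which is the first condition in (7).

Expression (10) is unchanged when $L$ and all $\xi_i$ change sign. We may thus assume $\theta>0$, provided that $L$ is allowed to have either sign. The Hessian condition will force $L>0$, so the reflected case does not occur when $\lambda_1\ge\lambda_2$.

### 4.2. The Hessian

By (11), $|\theta_i|<\theta$. Differentiating (10) twice and using stationarity shows that the Hessian is $\mathbf H/\sinh^2\theta$, where

$$\mathbf H=\operatorname{diag}(d_1,d_2,d_3)-\tfrac12\mathbf 1\mathbf 1^{\mathsf T},\qquad d_i=\frac{\tanh\theta_i}{\tanh\theta+\tanh\theta_i}$$

Each $d_i$ has the sign of $\theta_i$. If one $\theta_i$ is negative and another is non-positive, $\mathbf H$ is negative definite on a coordinate plane and cannot have two non-negative eigenvalues. Two cases remain.

In the first case, two of the $\theta_i$ vanish and the third is non-negative. Then $\theta_2=\theta_3=0$, $k_2=k_3$ and $L=G(0)$. Here $G$ is the sum of $t+|t|$ and two functions minimized at zero. Thus $\theta_3=t^*=0$ and $L=L^*$.

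In the second case, two of them, $\theta_i$ and $\theta_j$, are positive. Call the third $\theta_l$. Expansion of the determinant shows that $-\det\mathbf H$ is a positive multiple of

$$N=1+\tanh\theta_l\,(\coth\theta+\coth\theta_i+\coth\theta_j)$$

If $\theta_l\ge0$, then $N>0$, and $\mathbf H$ is positive definite on the plane orthogonal to $\mathbf 1$. Also $\theta_1\ge\theta_2\ge\theta_3$, so we may take $l=3$.

If $\theta_l<0$, then $\mathbf H$ is indefinite, as the test vectors $\mathbf e_i-\mathbf e_j$ and $\mathbf e_l$ show. Its middle eigenvalue then has the sign of $N$. The inequality $N\ge0$ forces $|\theta_l|<\min(\theta_i,\theta_j)$, so again $l=3$.

With $l=3$, Equations (6) and (11) give

$$L=G(\theta_3),\qquad N=G'(\theta_3)$$

In both cases, a false minimum requires a root $t=\theta_3\ge t^*$ of $G(t)=L$. There is no such root if $L<L^*$, and there is exactly one otherwise. The root determines $\mathbf u,\mathbf v,\mathbf w$ up to sign, so there is at most one false minimum.

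Conversely, suppose that (7) holds. The root $t>t^*$ defines a solution of (11) with $\theta,\theta_1,\theta_2>0$ and $G'(t)>0$. Its Hessian has two positive eigenvalues, so it gives a strict false minimum and hence a shadow.

### 4.3. The borderline case

Suppose that a shadow existed with $L=L^*$. Take a compact neighborhood of it as in Section 1.2. After a small increase of $\lambda_2$, the neighborhood would still exclude $\underline X^0$, and $Q$ would still attain its minimum over the neighborhood at an interior point. This would be a false minimum with $L<L^*$, which has been ruled out. The proof of Result 1 is complete.

## 5. NUMERICAL EXAMPLES

The arrays used by Paatero can be written as

$$\left(\begin{array}{cc|cc}0&1&30&0\\1&d&0&h\end{array}\right)=\frac{[\mathbf a(x),\mathbf a(x),\mathbf c(y)]-[\mathbf a(y),\mathbf a(y),\mathbf c(x)]}{x-y}$$

where $\mathbf a(x)=(1,x)^{\mathsf T}$, $\mathbf c(x)=(1,-30x)^{\mathsf T}$, $x+y=d$ and $xy=-h/30$. His Figures 1–3 have $d=0.25$ and $x-y=0.54^3$. His Figure 4 has $d=0.26$ and $h=-0.39$. Both triple cosines are negative. Evaluating the criterion gives the following rounded values.

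| Array in [1] | $k_1=k_2$ | $k_3$ | $\lambda_1/\lambda_2$ | Threshold $e^{L^*}$ | Shadow |
|---|---|---|---|---|---|
| Figures 1–3 | 0.988 | 0.895 | 3.48 | 3.70 | no |
| Figure 4 | 0.992 | 0.959 | 2.51 | 2.16 | yes |

His algorithms reached the first solution after a delay and failed to reach the second. For the first array every level set is connected. The second array has a trap in the full eight-dimensional space, and not merely in the plane of the figure.

## 6. SHADOWS AND RANDOM STARTS

Let ALS update $\mathbf A,\mathbf B,\mathbf C$ cyclically in this order, starting from matrices $\mathbf B$ and $\mathbf C$ with independent, identically distributed elements. A run is called *trapped* if it lies in a shadow after five single-matrix updates and the norms of both fitted terms subsequently tend to infinity.

**Result 2.** *Let $\varepsilon>0$.*

*(i) Suppose that the starting distribution has a density, finite variance and non-zero mean. Let $\alpha\beta\gamma<0$ and $|\gamma|<|\alpha|,|\beta|<1$. For suitable $J$ and $K$ there is a $2\times J\times K$ two-factor array with these cosines on which ALS is trapped with probability greater than $1-\varepsilon$.*

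*(ii) For standard normal starting values there is a $2\times2\times2$ two-factor array on which ALS is trapped with probability greater than $1/4-\varepsilon$.*

Part (i) includes the uniform distribution on $(0,1)$.

### 6.1. A sign that cannot change

Work in the compressed space. Fix unit vectors $\mathbf u,\mathbf v,\mathbf w$, and rotate the bases so that these are the first basis vectors. Define

$$T=a^2h-a(cf+bg+de)+2bce$$

This is the classical cubic covariant of the array. For $a=1$ it is the third cumulant [13]. Substitution of a two-factor array gives

$$T=\Delta(\tau_1-\tau_2) \tag{12}$$

By (9) and continuity, $T^2\ge-4P$ throughout $S_2$.

Let $\rho$ be the least singular value among the slices of $\underline X^0$ along $\mathbf u,\mathbf v,\mathbf w$, and suppose that $P(\underline X^0)<0$. In the ball $Q<\rho^2$ these slices remain non-singular. Hence $P<0$ there, and $T$ cannot vanish on the part of the ball in $S_2$. An array $\underline X\in S_2$ therefore lies in a shadow whenever

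$$Q(\underline X)<\rho^2,\qquad T(\underline X)\,T(\underline X^0)<0 \tag{13}$$

An ALS run that satisfies (13) must also diverge. Otherwise, after rescaling, the factor matrices would converge along a subsequence. Their limits are non-singular, because the three slices of the limiting array are non-singular. The ALS updates are unique and continuous at such matrices. Since the values of $Q$ converge, a cycle started at the limit cannot lower $Q$, so the limit is stationary. But the derivative of $(\mathbf A,\mathbf B,\mathbf C)\mapsto[\mathbf A,\mathbf B,\mathbf C]$ has rank eight at non-singular matrices, as one checks at the identity. The limiting array would be $\underline X^0$, which is outside the shadow.

### 6.2. The first five updates

Take

$$\underline X^0=[\mathbf a^0,\mathbf b^0,\mathbf c^0]+\eta[\mathbf u,\mathbf v,\mathbf w]$$

with unit vectors, cosines as in (i), and small $\eta>0$. In the compressed space let $\mathbf a^0=(1,0)^{\mathsf T}$ and $\mathbf u=(\alpha,\alpha')^{\mathsf T}$, where $\alpha'=\sqrt{1-\alpha^2}$. Treat the other modes likewise, and put $\mu=\alpha'\beta$ and $\nu=\alpha\beta'$. The third-mode fibers of $\underline X^0$ are

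$$\mathbf x^0_{11}=\mathbf c^0+\eta\alpha\beta\mathbf w,\quad\mathbf x^0_{21}=\eta\mu\mathbf w,\quad\mathbf x^0_{12}=\eta\nu\mathbf w,\quad\mathbf x^0_{22}=\eta\alpha'\beta'\mathbf w$$

Apply Section 6.1 to these $\mathbf u,\mathbf v,\mathbf w$. Here $\Delta>0$, $\tau_1=\alpha\beta\gamma$ and $\tau_2=\eta$, so $P(\underline X^0)<0$ and $T(\underline X^0)<0$.

The slice along $\mathbf w$ has determinant $\eta\gamma\alpha'\beta'$ and squared norm $\gamma^2+2\eta\alpha\beta\gamma+\eta^2$. Analogous formulas hold for the other slices. Since $\gamma'>\alpha',\beta'$, the slice along $\mathbf w$ determines $\rho$ for small $\eta$:

$$\rho^2=\eta^2\alpha'^2\beta'^2(1-2\eta\alpha\beta/\gamma)+O(\eta^4) \tag{14}$$

In the rest of this subsection $\mathbf a_r,\mathbf b_r,\mathbf c_r$ denote the fitted columns. Fix the start, and let $\mathbf Y$ have the columns $\mathbf b_r\otimes\mathbf c_r$. With $+$ denoting the pseudoinverse, define for $r=1,2$

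$$s_r=\frac{(\mathbf Y^+(\mathbf v\otimes\mathbf w))_r}{\beta\,(\mathbf Y^+(\mathbf b^0\otimes\mathbf c^0))_r},\qquad t_r=\frac{(\mathbf C^+\mathbf w)_r}{(\mathbf C^+\mathbf c^0)_r} \tag{15}$$

$$\omega_r=\frac{\mu^2(s_1-s_2)s_r+\nu^2(t_1-t_2)t_r}{\mu^2(s_1-s_2)+\nu^2(t_1-t_2)} \tag{16}$$

Call the start *regular* if $\mathbf Y$ and $\mathbf C$ have rank two and these denominators are non-zero. This condition does not involve $\eta$.

Rescaling the fixed columns does not affect the array produced by an update. For a regular start, the first two updates give, after rescaling,

$$\mathbf a_r=(1,\ \eta\mu s_r+O(\eta^2))^{\mathsf T},\qquad\mathbf b_r=(1,\ \eta\nu t_r+O(\eta^2))^{\mathsf T}$$

In the third update use $\mathbf c_1$ and $\mathbf n=(\mathbf c_1+\mathbf c_2-\mathbf x^0_{11})/\eta$ as unknowns. Then $Q/\eta^2$ is a quadratic whose coefficients are smooth at $\eta=0$. Its limit, in which $\mathbf c_2=\mathbf c^0-\mathbf c_1$, is the strictly convex function

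$$\|\mathbf n\|^2+\mu^2\|s_1\mathbf c_1+s_2\mathbf c_2-\mathbf w\|^2+\nu^2\|t_1\mathbf c_1+t_2\mathbf c_2-\mathbf w\|^2+\text{const}$$

The normal equations give $\mathbf c_r=\bar{\mathbf c}_r+O(\eta)$, where

$$\bar{\mathbf c}_1+\bar{\mathbf c}_2=\mathbf c^0,\qquad\omega_1\bar{\mathbf c}_1+\omega_2\bar{\mathbf c}_2=\mathbf w \tag{17}$$

In particular, $\omega_1\ne\omega_2$, and the $\mathbf c_r$ form a basis of the compressed third mode. By (17), the fourth and fifth updates give

$$\mathbf a_r=(1+O(\eta),\ \eta\mu\omega_r+O(\eta^2))^{\mathsf T},\qquad\mathbf b_r=(1+O(\eta),\ \eta\nu\omega_r+O(\eta^2))^{\mathsf T}$$

The fibers $\mathbf x_{21}$ and $\mathbf x_{12}$ now have errors $O(\eta^2)$, and

$$\mathbf x_{22}=\eta^2\mu\nu\{(\omega_1+\omega_2)\mathbf w-\omega_1\omega_2\mathbf c^0\}+O(\eta^3)$$

Changing the first coordinates of the $\mathbf b_r$ by $O(\eta)$ would make $\mathbf x_{11}$ exact without affecting these estimates. The fifth update is at least as good as that choice. Comparison with (14) gives

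$$Q-\rho^2\le2\eta^3\alpha'^2\beta'^2\,\frac{\alpha\beta}{\gamma}\,(\gamma\omega_1-1)(\gamma\omega_2-1)+O(\eta^4)$$

From (17), $\det(\bar{\mathbf c}_1,\bar{\mathbf c}_2)=\gamma'/(\omega_2-\omega_1)$ and $(\bar{\mathbf c}_1-\bar{\mathbf c}_2)\cdot\mathbf w=(\gamma\omega_1+\gamma\omega_2-2)/(\omega_2-\omega_1)$. Equation (12) then gives

$$T=\eta^2\alpha^2\beta^2\alpha'\beta'\gamma'\,(\gamma\omega_1+\gamma\omega_2-2)+O(\eta^3)$$

Consequently (13) holds for all sufficiently small $\eta$ if the start is regular and

$$\gamma\omega_1>1,\qquad\gamma\omega_2>1 \tag{18}$$

By Fatou's lemma, the probability of this event is a lower bound for the limit inferior of the trapping probability as $\eta\to0$.

### 6.3. The probabilities

For (i), choose $\mathbf b^0=\mathbf 1/\sqrt J$. Place $\mathbf c^0$ and $\mathbf w$ so that their plane contains the vector $\mathbf 1$ of $K$ ones, with $\mathbf 1$ orthogonal to $\mathbf w-(2/\gamma)\mathbf c^0$. The cosine of $\mathbf 1$ with $\mathbf c^0$ is then non-zero, and it can be taken independent of $K$.

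Let $\boldsymbol\Gamma$ be the second-moment matrix of two independent starting values. It is positive definite with equal diagonal elements. As $J\to\infty$ with $\mathbf C$ fixed, $\mathbf B^{\mathsf T}\mathbf B/J\to\boldsymbol\Gamma$ in probability. The vectors $\mathbf B^{\mathsf T}\mathbf b^0/\sqrt J$ and $\mathbf B^{\mathsf T}\mathbf v/(\beta\sqrt J)$ tend to the same non-zero multiple of $(1,1)^{\mathsf T}$. Hence $s_r$ tends to

$$\bar s_r=\frac{((\boldsymbol\Gamma*\mathbf C^{\mathsf T}\mathbf C)^{-1}\mathbf C^{\mathsf T}\mathbf w)_r}{((\boldsymbol\Gamma*\mathbf C^{\mathsf T}\mathbf C)^{-1}\mathbf C^{\mathsf T}\mathbf c^0)_r}$$

where $*$ is the elementwise product.

As $K\to\infty$, similarly, $\mathbf C^{\mathsf T}\mathbf C/K\to\boldsymbol\Gamma$. The vector $\mathbf C^{\mathsf T}\mathbf c^0/\sqrt K$ tends to a non-zero multiple of $(1,1)^{\mathsf T}$, and $\mathbf C^{\mathsf T}\mathbf w/\sqrt K$ tends to $2/\gamma$ times that multiple. Therefore $\bar s_r$ and $t_r$ tend to $2/\gamma$ in probability, and their four denominators have a common sign with probability tending to one.

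On that event, $\bar s_2-\bar s_1$ and $t_2-t_1$ both have the sign of $\det(\mathbf C^{\mathsf T}\mathbf c^0,\mathbf C^{\mathsf T}\mathbf w)$, which is almost surely non-zero. Thus (16) becomes a weighted mean, with positive weights, of numbers near $2/\gamma$, and (18) holds. Choosing first $K$ large, then $J$ large, and then $\eta$ small proves (i).

For (ii), each row of $\mathbf C^{-1}$ is orthogonal to one column of $\mathbf C$. Hence the variables $(t_r-\gamma)/\gamma'$ are independent and standard Cauchy. The probability that both $\gamma t_r>1$ is $(\arcsin|\gamma|/\pi)^2$, which tends to $1/4$ as $|\gamma|\to1$.

Fix $|\gamma|$ near one and $|\beta|>|\gamma|$. The quantities (15) do not depend on $\alpha$, and $\omega_r\to t_r$ almost surely as $|\alpha|\to1$. Choosing $|\alpha|$ near one and then $\eta$ small proves (ii).

## 7. SHADOWS WITH MORE THAN TWO FACTORS

**Result 3.** *Fix $R\ge2$. Let the loading vectors in (1) be independent and uniformly distributed on the unit sphere of $\mathbb R^n$. Let the weights be deterministic, possibly depending on $n$. With probability tending to one as $n\to\infty$, the following holds. For each $j<R$ such that factors $j$ and $R$ satisfy (7), the array $\underline X^0$ casts a shadow in $S_R$ whose bottoms are degenerate. The shadows obtained for different $j$ are disjoint.*

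The cosines are of order $n^{-1/2}$, and the thresholds $e^{L^*}$ are of order $\sqrt n$ in probability. The signs of the triple cosines of the pairs $(j,R)$ are independent and equally likely. Thus, if $\lambda_m/(\lambda_R\sqrt n)\to\infty$, a shadow exists with probability at least $1-2^{-m}-o(1)$. For $R=2$, Result 1 shows that the order $\sqrt n$ cannot be reduced.

### 7.1. Reduction to a limiting problem

Put $\delta=n^{-1/2}$ and $\eta=\lambda_R$. By Section 3.1 the problem depends only on the weights and cosines. The cosines divided by $\delta$ converge jointly to independent normal variables, and by Skorokhod's theorem we may assume almost sure convergence. It suffices to treat subsequences along which every ratio $\delta\lambda_j/\eta$ has a limit in $[0,\infty]$.

Fix $j$ and call this limit $\ell$. Let $\kappa_1\ge\kappa_2\ge\kappa_3>0$ be the limits of $k_i/\delta$ for the pair $(j,R)$. Then $G+\ln\delta$ converges to

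$$G_\infty(t)=t+\ln\frac{2\cosh t}{\kappa_3}+\operatorname{arcosh}\frac{\kappa_1\cosh t}{\kappa_3}+\operatorname{arcosh}\frac{\kappa_2\cosh t}{\kappa_3}$$

The minima converge too, by convexity. Scaling all $\kappa_i$ by a common factor shifts $\min G_\infty$ by minus its logarithm, so $\min G_\infty\ne\ln\ell$ almost surely. Thus either (7) fails for all large $n$, or the triple cosine is eventually negative and

$$\ln\ell>\min G_\infty \tag{19}$$

Assume the latter. Compress to $R\times R\times R$, using the positive square roots of the Gram matrices as loading matrices. Each loading vector of factor $r$ is then $\mathbf e_r+O(\delta)$. After ordering the modes and, if necessary, reversing two vectors of factor $R$, the three cosines of the pair are $-\delta\kappa_i+o(\delta)$.

Let $\underline Z_r$ be the $r$th term in (1). Consider the arrays

$$\begin{aligned}\underline X&=\sum_{r<R}(\underline Z_r+\eta\delta\underline E_r)-\eta\delta\underline W-\eta\delta^2q_0[\mathbf a',\mathbf b',\mathbf c']\\ \underline W&=q_1[\mathbf a,\mathbf b',\mathbf c']+q_2[\mathbf a',\mathbf b,\mathbf c']+q_3[\mathbf a',\mathbf b',\mathbf c]\end{aligned} \tag{20}$$

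Each $\underline Z_r+\eta\delta\underline E_r$ is required to have rank one. The $j$th of these is written $\lambda[\mathbf a,\mathbf b,\mathbf c]$, with unit vectors near $\mathbf a_j,\mathbf b_j,\mathbf c_j$. The vectors $\mathbf a',\mathbf b',\mathbf c'$ are unit vectors orthogonal to $\mathbf a,\mathbf b,\mathbf c$ respectively, and $q_1,q_2,q_3>0$.

The $j$th term and the last two terms of $\underline X$ form a $2\times2\times2$ block $\underline X_j$. For $q_0\ge0$, Equation (4) shows that $D(\underline X_j)\ge0$ is equivalent to

$$q_0\ge2\sqrt{q_1q_2q_3\,\eta/(\lambda\delta)} \tag{21}$$

This condition is imposed, so that $\underline X\in S_R$. The *parameters* are the $\underline E_r$, the $q_i$ and the three primed vectors.

For bounded parameters, the unit loadings of the $r$th term differ from the true ones by $O(\eta\delta/\lambda_r)$. This is $O(\delta)$ for all $r$ and $O(\delta^2)$ for $r=j$. It follows that $\langle\underline E_r,[\mathbf a_R,\mathbf b_R,\mathbf c_R]\rangle=O(\delta^2)$. Also, every limit of $\underline E_r$ lies in the space $V_r$ of arrays supported on elements with at least two indices equal to $r$. These spaces are mutually orthogonal.

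Expanding (2) now shows that, whenever the parameters converge as $\delta\to0$, the quantity $(Q-\eta^2)/(\eta\delta)^2$ tends to

$$\Phi=\Big\|\sum_{r<R}\underline E_r-\underline W\Big\|^2-2(\kappa_1q_1b'_Rc'_R+\kappa_2q_2a'_Rc'_R+\kappa_3q_3a'_Rb'_R)+2q_0a'_Rb'_Rc'_R \tag{22}$$

In the limit $\underline E_r\in V_r$, $\mathbf a=\mathbf b=\mathbf c=\mathbf e_j$, and $q_0\ge2\sqrt{q_1q_2q_3/\ell}$.

### 7.2. A strict minimum of the limiting problem

First consider

$$\psi=\sum_{i=1}^3(q_i-\kappa_i)^2+4\sqrt{q_1q_2q_3/\ell}$$

If $\ell=\infty$, it has a strict minimum at $q_i^*=\kappa_i$, and we put $q_0^*=0$.

If $\ell$ is finite, (19) provides $t$ with $G_\infty(t)=\ln\ell$ and $G_\infty'(t)>0$. Put $\chi=\kappa_3/(2\cosh t)$ and $\theta_3=t$, and define $\theta_1,\theta_2>0$ by $\kappa_i=2\chi\cosh\theta_i$. Set

$$q_i^*=\chi e^{\theta_i},\qquad q_0^*=2\chi^2$$

Then $q_1^*q_2^*q_3^*/\ell=\chi^4$, and $\psi$ is stationary at this point. After scaling row and column $i$ by $e^{\theta_i}$, its Hessian is

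$$\operatorname{diag}(2e^{2\theta_i}-2)+\mathbf 1\mathbf 1^{\mathsf T}$$

The leading $2\times2$ block is positive definite. The determinant equals

$$\frac{16\tanh\theta_1\tanh\theta_2}{\prod_i(1-\tanh\theta_i)}\,G_\infty'(t)>0$$

Thus $\psi$ again has a strict local minimum. For both finite and infinite $\ell$,

$$\kappa_iq_i^*=(q_i^*)^2+q_0^*/2 \tag{23}$$

Let $\boldsymbol\zeta$ contain the distances of $\mathbf a',\mathbf b',\mathbf c'$ from $\mathbf e_R$, so that $a'_R=1-\zeta_1^2/2$, and so on. We have $\|\underline W\|^2=q_1^2+q_2^2+q_3^2$, and the projection of $\underline W$ on each $V_r$ with $r<R$ is $O(\|\boldsymbol\zeta\|^2)$. Hence

$$\begin{aligned}\Phi={}&\text{const}+\sum_r\|\underline E_r\|^2+\sum_{i=1}^3(q_i-\kappa_i)^2+2q_0+\sum_{i=1}^3\zeta_i^2\Big(\sum_{l\ne i}\kappa_lq_l-q_0\Big)\\&+O\Big(\|\boldsymbol\zeta\|^2\sum_r\|\underline E_r\|+\|\boldsymbol\zeta\|^4\Big)\end{aligned}$$

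By (23), the coefficient of $\zeta_i^2$ at $q^*$ is $\sum_{l\ne i}(q_l^*)^2>0$, with $l$ ranging over $1,2,3$. Therefore $\Phi$ has a strict constrained local minimum $\Phi^*$ at $\underline E_r=0$, $\boldsymbol\zeta=\mathbf 0$, $q=q^*$.

### 7.3. Return to the full array

Choose a small closed parameter ball about this point, and $\varepsilon_0>0$ such that $\Phi\ge\Phi^*+2\varepsilon_0$ at the admissible points of its sphere. Let $U$ consist of the arrays (20) with admissible parameters in this ball and

$$Q\le\eta^2+(\eta\delta)^2(\Phi^*+\varepsilon_0) \tag{24}$$

There are admissible parameters tending to the center, so $U$ is non-empty for small $\delta$. It is compact, and it excludes $\underline X^0$ because $Q=\eta^2(1+O(\delta^2))$ on it. By compactness and (22), no parameters on the sphere satisfy (24) when $\delta$ is small.

To show that $U$ is open in the level set (24), fix $\delta$ and $\underline X\in U$. We must show that every nearby $\underline X'\in S_R$ has the form (20) with nearby parameters.

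In each mode, the $R-1$ loadings of the rank-one terms and the primed vector form a basis. In these bases $\underline X$ is block diagonal. Let $\mathbf w_r$ be the dual basis vector corresponding to the third-mode loading of term $r$. Put $\mathbf w=\sum_{r<R}\mathbf w_r$ and $\mathbf w'=\sum_{r<R}r\mathbf w_r$. The slice of $\underline X$ along $\mathbf w$ is invertible, since $q_3>0$. Define

$$\mathbf N(\underline X')=(\underline X'\times_3\mathbf w')(\underline X'\times_3\mathbf w)^{-1}$$

At $\underline X$ this matrix acts as multiplication by $r$ on block $r$. Let $\boldsymbol\Pi_r$ be its spectral projector for the eigenvalues near $r$. The arrays $\underline X'_r=\underline X'\times_1\boldsymbol\Pi_r$ depend continuously on $\underline X'$ and sum to $\underline X'$.

If $\underline X'=[\mathbf A,\mathbf B,\mathbf C]$ has $R$ factors, then $\mathbf A$ is invertible and diagonalizes $\mathbf N$. Thus $\underline X'_j$ consists of two terms and every other $\underline X'_r$ of one. By continuity, $\underline X'_j\in S_2$ and the other $\underline X'_r$ have rank one for all nearby $\underline X'\in S_R$.

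The mode spaces of $\underline X'_j$ are planes close to those of $\underline X_j$. The triple $(\mathbf a,\mathbf b,\mathbf c)$ is a stationary point of the trilinear form of $\underline X_j$, with non-singular Hessian $-\lambda\mathbf I+O(\eta\delta)$. By the implicit function theorem, $\underline X'_j$ has a stationary triple nearby. In orthonormal bases beginning with that triple, the elements $b,c,e$ in (3) vanish. This gives the form (20) with nearby parameters. Since $q_0>0$ at $\underline X$, condition (21) follows from $D(\underline X'_j)\ge0$.

Thus $U$ is both open and closed in the level set, and its components are shadows.

On $U$,

$$\partial Q/\partial q_0=2\eta^2\delta^2(a'_Rb'_Rc'_R+O(\delta))>0$$

so equality holds in (21) at a bottom. There $\underline X_j$ has $D=0$ and rank two in every mode, so it is degenerate. If $\underline X$ had rank at most $R$, the projector argument would give $\underline X_j$ rank at most two. Hence the bottom is degenerate.

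Finally, the element $(j,R,R)$ of $(\underline X-\sum_{r<R}\underline Z_r)/(\eta\delta)$ stays away from zero on the set $U$ built for $j$. It tends uniformly to zero on the sets built for other indices. These sets are therefore disjoint for large $n$, and Result 3 follows.

## 8. CONCLUSIONS

For two factors, the existence of a shadow is decided by three cosines and one size ratio. When a shadow exists, its bottom is degenerate and leaves a residual below 12.5% of the total sum of squares. A diverging run with a good fit is therefore not sufficient evidence that the data violate the PARAFAC model.

Random restarts can be an inefficient remedy. With starting values of non-zero mean, almost all runs on a suitable array enter the same shadow. For normal starting values only the lower bound $1/4-\varepsilon$ has been proved for the worst case.

With more factors, shadows occur even for nearly orthogonal random loadings, provided that one factor is weak enough. The condition of Section 7 is only sufficient. A complete criterion for three or more factors is not obtained here.
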